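\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}

\title{\bf Bounding extreme events is undecidable even when the bound is robust to all coefficient perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study upper bounds on a polynomial observable along trajectories of a polynomial vector field over an infinite time horizon. Such bounds cannot always be verified by an algorithm, but one may suspect that this concerns only ill-posed instances, in which an arbitrarily small change of the coefficients destroys the bound. We show that it does not. In a fixed, large dimension we construct one polynomial vector field with computable coefficients, one observable and a computable sequence of initial balls. If a given machine halts on input $N$, the observable reaches $1$ from the $N$th ball. Otherwise it stays nonpositive, for this vector field and for every vector field in a $C^r$ neighbourhood of known radius, with $r$ fixed and large. All these trajectories remain in one compact set. Consequently, in a fixed dimension and degree, no algorithm separates the rational systems that are safe under coefficient errors of size $\sqrt\delta$ from those that are unsafe under errors of size $\delta$. The proof builds a counter machine near a heteroclinic cycle. The machine tests its own vector field, and a perturbation stops it before it can make a mistake.
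\end{abstract}

\section{Introduction}
Consider a polynomial system $\dot x=f(x)$ with a compact initial set $\X_0\subset\R^n$ and a polynomial observable $p$. Its extreme value is
\[
p^\star(f,\X_0):=\sup_{x(0)\in\X_0,\ t\ge0}p(x(t)).
\]
Simulation gives lower bounds converging to $p^\star$. Upper bounds can be obtained from auxiliary functions or occupation measures, and on finite horizons and compact state spaces these converge too \cite{FG,MHS}. Sehnalov\'a and Korda \cite{SK} developed a measure formulation for the infinite horizon. They left the convergence of their numerical bounds open and conjectured that $p^\star$ is not upper semicomputable.

For exact data, obstructions of this kind come from simulations of Turing machines by polynomial differential equations \cite{GCB}, also on compact sets \cite{CMP}. Stability is undecidable as well \cite{Korda,SLL}. The usual reply is that coefficients are never known exactly, so that an algorithm need only succeed on robust instances. This works on finite horizons \cite{PQ}. It also works on infinite horizons and compact state spaces, if robustness refers to arbitrary time-varying disturbances \cite{Fr,AB,R14}, and barrier certificates then exist \cite{R18}. An uncertain coefficient, however, does not vary in time. This leads to the following question: \emph{if a bound holds for all vector fields with nearby coefficients, can an algorithm verify it?}

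We prove that the answer is no in a fixed, sufficiently large dimension and degree. This remains so when the robustness margin and a bound on the state are supplied with the input, and when the bound is promised to survive all $C^r$-small perturbations for a fixed large $r$.

The closest result is due to Gra\c{c}a and Zhong \cite{GZ}. They construct a noncomputable basin of attraction that stays noncomputable under perturbations which are uniformly small on the whole space. Their simulation stores configurations as unbounded integers, and a change of a nonconstant coefficient is not uniformly small along such trajectories. On a compact set the situation is different. Long computations must use arbitrarily fine scales, at which a fixed perturbation eventually dominates. We know of no earlier undecidability result for bounded trajectories that allows every coefficient of a polynomial vector field to vary.

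Our construction detects perturbations instead of correcting them. It rests on three ideas. First, two counters are stored in the times spent near the saddles of a heteroclinic cycle. As in Shilnikov's analysis of saddle-foci \cite{Sh}, complex eigenvalues make the return map oscillate in these times, which lets us program it. Apart from harmless noise, a perturbation acts through finitely many numbers, and their effect grows by a bounded factor per instruction. Second, quadratic identities between the oscillating variables turn any nonzero value of these numbers into a signal of both signs. These identities resemble the linearity test of Blum, Luby and Rubinfeld \cite{BLR}. Third, each instruction passes through narrow bottlenecks, one of which is closed by the signal while it is still small.

\subsection{Outline}
Section~\ref{sec:problem} states the results. Section~\ref{sec:cycle} describes the cycle and the signal produced by a perturbation. Section~\ref{sec:machine} programs the return map. Section~\ref{sec:perturbed} analyses the perturbed dynamics, and Section~\ref{sec:value} completes the proof. The appendix contains the version of Sternberg's theorem that we need.

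\subsection{Notations}
We write $\X_R$ for the closed ball of radius $R$ about the origin, $e_j$ for the standard basis vectors, $\one$ for a vector of ones and $\mathbb T=\R/2\pi\Z$. The \emph{depth} of a nonzero number $u$ is $-\log|u|$. A real number is computable if an algorithm approximates it to any requested accuracy. A map is computable if its values can be so approximated from approximations of its arguments.

\section{Problem statement}\label{sec:problem}

\begin{theorem}\label{thm:main}
Let $H\subset\N$ be computably enumerable. There exist integers $n,r,R$, a polynomial vector field $f$ on $\R^n$ with computable coefficients, a polynomial $p\in\Q[x]$, and computable sequences $x_N\in\Q^n$ and $\delta_N\in\Q_{>0}$ with the following properties. Let $\X_0^N$ be the closed ball of radius $\delta_N$ about $x_N$, and let $\mathcal U_N$ be the set of vector fields $g$ with $\|g-f\|_{C^r(\X_R)}\le\delta_N$.
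\begin{enumerate}
\item For every $g\in\mathcal U_N$, all trajectories from $\X_0^N$ stay in $\X_R$ for all $t\ge0$.
\item If $N\notin H$, then $p^\star(g,\X_0^N)\le0$ for every $g\in\mathcal U_N$.
\item If $N\in H$, then $p^\star(f,\{x_N\})\ge1$.
\end{enumerate}
\end{theorem}

To state the consequence for rational data, fix a degree $d$. Let $p^\star_\delta(\bar f,\bar x)$ be the supremum of $p^\star(g,\{x_0\})$ over all $x_0$ with $\|x_0-\bar x\|\le\delta$ and all $g$ of degree at most $d$ whose coefficients differ from those of $\bar f$ by at most $\delta$. The zero coefficients of $\bar f$ may be perturbed too.

\begin{corollary}\label{cor:gap}
There are $n,d,R$ and $p\in\Q[x]$ for which no algorithm, given a rational vector field $\bar f$ of degree at most $d$, a point $\bar x\in\Q^n$ and a rational $\delta\in(0,1)$,
\begin{itemize}
\item terminates whenever $p^\star_{\sqrt\delta}(\bar f,\bar x)\le0$, and
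\item runs forever whenever $p^\star_\delta(\bar f,\bar x)\ge1$.
\end{itemize}
This holds even under the promise that all trajectories entering the definition of $p^\star_{\sqrt\delta}$ stay in $\X_R$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the halting set and let $d=\deg f$. Choose an integer $C\ge1$ such that the $C^r(\X_R)$ norm of a field of degree at most $d$ is bounded by $C$ times its largest coefficient in absolute value. Given $N$, compute $\delta$ with $2C\sqrt\delta\le\delta_N$ and a rational $\bar f$ with coefficients within $\delta$ of those of $f$. On the input $(\bar f,x_N,\delta)$ the algorithm would terminate exactly when $N\notin H$, which is impossible.
\end{proof}

\begin{remark}
The square root can be replaced by any computable function that is at least $\delta$ and tends to zero with $\delta$. If the coefficients are regarded as constant states, $p^\star_\delta$ becomes the extreme value of a rational polynomial system with a compact semialgebraic initial set. Corollary~\ref{cor:gap} therefore contains the conjecture of \cite{SK}.
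\end{remark}

\subsection{Illustrative examples}
The first example shows the kind of instance that the robustness requirement excludes. The second shows the mechanism of the proof.

\begin{example}
For $\dot x=x^2(1-x)$, $x(0)=-1$ and $p(x)=x$, the extreme value is $0$. Adding any positive constant to the vector field raises it above $1$. No method reading the coefficients to finite precision can prove a bound below $1$.
\end{example}

\begin{example}
Suppose that a trajectory crosses $\sigma=0$ first under $\dot\sigma=\sigma^2+\theta+c$ and later under $\dot\sigma=\sigma^2+\theta-c$, with the same unknown $c$. Then $|c|<\theta$. If this test fails, the trajectory just stops advancing. A time-varying disturbance could pass both bottlenecks by changing sign.
\end{example}

\section{The heteroclinic cycle}\label{sec:cycle}
The cycle has six saddles. One turn around it takes six small positive numbers, forms prescribed complex powers of them, and combines these powers into six new numbers.

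\subsection{Linear data}
For $\gamma\in(2,\infty)^3$ and $y\in\R^3$, put
\[
\Gamma(y)=\gamma\cdot y,\qquad T(y)=\Gamma(y)\one-y,\qquad \xi(y)=(T(y),\Gamma(y)\one)\in\R^6 .
\]
The map $T$ is invertible because $\gamma\cdot T(y)=(\gamma\cdot\one-1)\Gamma(y)$. Given a $3\times3$ matrix $B$, define a linear map $Y:\R^6\to\R^3$ and vectors $b_i$ by
\[
Y(T(y),d)=y+B(\Gamma(y)\one-d)\quad(y,d\in\R^3),\qquad b_i=-Ye_i .
\]
Thus $Y\xi(y)=y$ and $b_{3+j}=Be_j$. Let $A$ be a lower triangular $6\times6$ matrix with unit diagonal, and let $\pi_l$ set all but the first $l$ coordinates to zero. Define
\[
\tau(y)=A^{-1}\xi(y),\qquad y^l=YA\pi_l\tau(y),\qquad \xi^l=A(I-\pi_l)\tau(y),\qquad s_l=YAe_l .
\]
The vectors $y^l$ and $\xi^l$ are linear in $y$, and $y^l=y-Y\xi^l$. In particular $y^6=y$.

\begin{lemma}\label{lem:linear}
There are computable $\gamma,A,B$ with $B$ invertible and all $b_i\ne0$ such that the following hold.
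\begin{enumerate}
\item[(a)] For nonzero $y\ge0$, all entries of $\tau(y)$ are positive, and $0<\xi_i^l<y_j^l$ for $1\le l<i\le6$ and $j=1,2,3$.
\item[(b)] The linear forms $\xi^l_i$ $(1\le l<i\le6)$, $y_j^l$ and $\Gamma(y^l)$ $(1\le l\le6,\ 1\le j\le3)$ are linearly independent over $\Q$.
\item[(c)] For each $l$, the numbers $A_{il}$ $(i\ge l)$, the entries of $s_l$ and $\Gamma(s_l)$ are linearly independent over $\Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A=I$, $l\le5$ and $y\ge0$, $y\ne0$. In the formula for $y^l=Y\pi_l\xi(y)$, the vector multiplied by $B$ is nonnegative and nonzero. Hence (a) holds when all entries of $B$ are large. By compactness of the unit simplex it persists for $A$ near $I$. In this open set of parameters, choose the free entries of $\gamma,A,B$ computable and algebraically independent. Then $B$ is invertible, $b_i\neq0$, and any rational relation in (b) or (c) is an identity in these entries.

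The forms of index $6$ are independent, since $1,\gamma_1,\gamma_2,\gamma_3$ are. In any other nontrivial relation, let $l\le5$ be the largest index below $6$ that occurs. Write the part of index $l$ as $\sum_i\alpha_i\xi_i^l+\lambda\cdot y^l$ with $\lambda\in\Q^3\oplus\Q\gamma$. Only this part depends on $A_{il}$, and differentiation gives $\alpha_i+\lambda\cdot b_i=0$ for all $i>l$. The case $i=6$, where $b_6=Be_3$, forces $\lambda=0$. Then all $\alpha_i$ vanish, a contradiction.

For (c), write $s_l=s'+Bs''$ with $s',s''$ independent of $B$. Here $s''\ne0$, as is seen at $A=I$. The dependence on $B$ forces the coefficient $\lambda\in\Q^3\oplus\Q\gamma$ of $s_l$ in a relation to vanish, and the $A_{il}$ are independent.
\end{proof}

\subsection{Saddles and connections}
Let $M\ge2$ and $\mathcal K=\{-M,\dots,M\}^3$. Near the $l$th saddle we use the following Euclidean coordinates:
\begin{itemize}
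\item real \emph{inputs} $u_l,\dots,u_6$;
\item real \emph{registers} $w_1,w_2,w_3$ and complex \emph{carriers} $v_k,\tilde v_k$ for $k\in\mathcal K$, where $\tilde v_0$ is another name for $v_0$; registers and carriers together are the \emph{outputs};
\item an auxiliary vector $z\in\R^{l+1}$.
\end{itemize}
The total dimension $n$ does not depend on $l$. On the ball of radius $6n$ about the saddle, the vector field is
\begin{equation}\label{eq:saddle}
\begin{gathered}
\dot u_i=A_{il}u_i,\qquad \dot w_j=-T_j(s_l)w_j,\qquad \dot z=-\mu z,\\
\dot v_k=\lambda_{lk}v_k,\qquad \dot{\tilde v}_k=(\lambda_{lk}+2\pi\ii\,k\cdot s_l)\tilde v_k,\qquad
\lambda_{lk}=-\tfrac12\Gamma(s_l)+\ii\,\Omega\,\omega_l\cdot(1,k).
\end{gathered}
\end{equation}
The six balls are disjoint and have rational centres. Each $\omega_l\in\R^4$ will have rationally independent entries, and $\Omega$ will be large. The computable number $\mu$ is large and rationally independent of the numbers in Lemma~\ref{lem:linear}(c). At each saddle the distinct real parts of the eigenvalues are then rationally independent, so there are no resonances. All eigenvalues other than $-\mu$ are simple.

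The entry section is $\{z_1=1\}$ and the exit section is $\{u_l=1\}$. The $l$th \emph{connection} is the Poincar\'e map from the exit section of the $l$th saddle, near the $u_l$ axis, to the entry section of the next saddle. For $l\le5$ we prescribe it to be the identity on inputs and outputs, with $z$ becoming $(z_2,\dots,z_{l+2})$.

To prescribe the last connection, let $G$ be the real part of the sum of the following \emph{relations} and of the same expressions in the $\tilde v_k$:
\begin{equation}\label{eq:relations}
v_kv_0-v_{k-k'}v_{k'}\quad(\|k\|_1\ge2),\qquad
v_{e_j}v_0-v_{2e_j}v_{-e_j},\qquad
v_{e_j}\bar v_0-v_0\bar v_{-e_j}\quad(j=1,2,3).
\end{equation}
For each $k$ we have fixed one $k'\in\{\pm e_1,\pm e_2,\pm e_3\}$ with $\|k-k'\|_1=\|k\|_1-1$. For a real trigonometric polynomial $F(y)=\sum_{k\in\mathcal K}F_ke^{2\pi\ii k\cdot y}$, put $[F]=\Re\sum_kF_k\tilde v_k\bar v_k$. Given such polynomials $W_1,W_2,Q_1,Q_2,Q_3$, with $W_3=0$, and a number $h>0$, the sixth connection is
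\begin{equation}\label{eq:last}
u_j=w_j+h[W_j]+z_j,\qquad u_{3+j}=[Q_j]+G+z_{3+j}\qquad(j=1,2,3).
\end{equation}
It also adds $1$ to every output and turns $z_7$ into $z_2$. All outputs are contracted at the first saddle, by Lemma~\ref{lem:linear}(a), so every connection sends the $u_l$ axis into the next stable manifold.

There is a smooth vector field $f_0$ with these data. Indeed, join the outgoing and incoming orbits by disjoint arcs outside the six balls and extend the field along the arcs. Two germs of diffeomorphisms with the same orientation differ by the time-one map of an isotopy. Suspending this isotopy in a flow box gives each connection its prescribed form, after changing the sign of the last component of $z$ if necessary. The same construction works smoothly with small parameters. Choose $R$ so that the cycle and the six balls lie in the interior of $\X_R$.

Ignore for a moment the small corrections due to $z$ and to the entry values of the outputs. If a trajectory spends the times $\tau\in\R^6$ at the saddles, then its inputs entered with depths $A\tau$. With $y=YA\tau$, at the last exit we have
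\[
w_j=e^{-T_j(y)},\qquad [F]=e^{-\Gamma(y)}F(y),\qquad G=0 .
\]
The next turn therefore has $A\tau'=\xi(y)-\zeta(y)$ and $y'=y+D(y)$, where
\begin{equation}\label{eq:D}
\zeta_j=\log\bigl(1+he^{-y_j}W_j\bigr),\qquad \zeta_{3+j}=\log Q_j,\qquad D=\sum_{i=1}^6\zeta_ib_i .
\end{equation}
The map $D$ is periodic, except for terms that reveal the proximity of the walls $y_1=0$ and $y_2=0$.

\subsection{The signal of a perturbation}
For $y\in\R^3$ and $\psi=(\psi_1,\dots,\psi_6)\in(\mathbb T^4)^6$, the \emph{nominal values} at the $l$th exit are
\[
u_i=e^{-\xi_i^l},\qquad w_j=e^{-T_j(y^l)},\qquad
v_k=e^{-\Gamma(y^l)/2+\ii(1,k)\cdot\psi_l},\qquad \tilde v_k=v_ke^{2\pi\ii k\cdot y^l}.
\]
Their depths are positive for nonzero $y\ge0$. Fix $m\ge3$ and $\mu$ so large that, for all these $y$, both $m$ times the smallest depth and every $(\mu-1)\tau_l(y)$ exceed three times the largest depth. This choice does not depend on $M$.

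The \emph{targets} of a connection $l\le5$ are the inputs and outputs that it produces. Each is its own \emph{leading monomial}. The targets of the sixth connection are the inputs, with leading monomials $w_j$ for $u_j$ and $|v_0|^2$ for $u_{3+j}$.

\begin{definition}
A \emph{critical term} consists of a connection, one of its targets, and a monomial in the inputs, outputs and conjugate carriers on the exit section. The monomial must have degree less than $m$, contain at most one output or conjugate carrier, and not be divisible by the leading monomial. The \emph{signature} of the term is the nominal value of the monomial divided by that of the leading monomial.

A \emph{defect} $P$ consists of a complex coefficient for each critical term, a vector $\Delta\in\R^3$, numbers $\Delta_k,\tilde\Delta_k\in\C$ for $k\in\mathcal K$, and $\beta_1,\beta_2\in\R$. For a real target, conjugate monomials have conjugate coefficients. We require that $\Delta_0=\tilde\Delta_0=0$ and that $\Delta_{e_j},\tilde\Delta_{e_j}$ be real.
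\end{definition}

Critical terms will describe changes of the connections, and the other entries will describe changes of the eigenvalues. Multiply each coefficient of $P$ by its signature. Let $E_i$ be the sum of these products over the terms with target $u_i$ or, for $i\le3$, $w_i$. Let $a_k$ be $\Delta_k$ plus the sum over the terms with target $v_k$, and define $\tilde a_k$ likewise. Let $G'$ be the first variation of $G/|v_0|^2$ at the nominal values of the last exit, when $v_k$ and $\tilde v_k$ are multiplied by $1+a_k$ and $1+\tilde a_k$. The \emph{signal} of $P$ is
\begin{equation}\label{eq:signal}
V_P(y,\psi)=\Delta+\sum_{i=1}^6E_ib_i+(2\Re a_0+G')B\one+\sum_{j=1}^2\beta_je^{-y_j}b_j .
\end{equation}
It is $\R$-linear in $P$.

\begin{proposition}\label{prop:signal}
\begin{enumerate}
\item[(a)] If $V_P$ vanishes identically, then $P=0$.
\item[(b)] The mean of $V_P$ over $\psi$ lies in a finite-dimensional space $\mathcal V$ of analytic vector fields. Every Fourier coefficient of $V_P$ in $\psi$ is a sum of at most $K$ terms $c\,e^{\lambda\cdot y}$, with $c\in\C^3$ and $\lambda$ in a countable set. This set, $\mathcal V$ and $K$ do not depend on $M$.
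\end{enumerate}
\end{proposition}

\begin{proof}
(a) Consider the nominal values of $u_i$, $w_j$, $|v_0|$, $v_0/|v_0|$, $v_{e_j}/v_0$ and $\tilde v_{e_j}/v_0$ at all six exits. By Lemma~\ref{lem:linear}(b), distinct Laurent monomials in these functions are distinct exponentials in $(y,\psi)$. They are therefore linearly independent.

Each relation contributes to $G'$ the real part of a phase at exit $6$ times a linear expression in the $a_k$ or $\tilde a_k$ and their conjugates. These phases and their conjugates are nonconstant and pairwise distinct. The $a_k,\tilde a_k$ involve only the exits $l\le5$, and all other terms of \eqref{eq:signal} that involve exit $6$ have nonconstant modulus. Hence each of the linear expressions vanishes. The first two kinds of relations in \eqref{eq:relations} show that $a_k$ and $\tilde a_k$ are affine in $k$. The third kind shows that their slopes are imaginary:
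\begin{equation}\label{eq:affine}
a_k=a_0+\ii\,k\cdot\alpha,\qquad \tilde a_k=a_0+\ii\,k\cdot\tilde\alpha,\qquad \alpha(y,\psi),\tilde\alpha(y,\psi)\in\R^3 .
\end{equation}

A signature with a real target has a negative exponent that identifies the connection and the leading monomial. It thus determines the critical term, except that the targets $u_4,u_5,u_6$ of the sixth connection share their signatures. These three enter \eqref{eq:signal} with the independent vectors $b_4,b_5,b_6$. Such signatures differ from the constants, from those in $a_0$, and from $e^{-y_j}=|v_0|^2/w_j$. Hence all coefficients with real targets vanish, and $\beta_1=\beta_2=0$. Since $a_0$ has no constant term, we also get $\Delta=0$ and $\Re a_0=0$.

By \eqref{eq:affine}, every $a_k$ is now purely imaginary. Whenever it contains a signature, it also contains the conjugate one. In terms of the seven phases listed above, the monomials of critical terms have exponents in
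\[
\{0\}\cup\{\pm(1,k,0),\ \pm(1,0,k):k\in\mathcal K\}\subset\Z^7 .
\]
Two conjugate signatures with target $v_k$ exhibit $(1,k,0)$ as the midpoint of two other points of this set. This is impossible if $k$ is a corner of $\mathcal K$. Thus $a_k$ is constant for the corners and, by \eqref{eq:affine}, for all $k$. So the coefficients with target $v_k$ vanish and $\Delta_k=\ii k\cdot\alpha$. Since $\Delta_{e_j}$ is real, $\alpha=0$. The same argument applies to $\tilde a_k$.

(b) For a given connection and target, the $\psi$-frequency of a signature determines the carrier in its monomial, up to the choice between $v_k$ and $\tilde v_k$. The number of critical terms with a given target and frequency is therefore bounded independently of $M$. The number of real targets is bounded too. In $G'$, the $\psi_6$-frequency is nonzero and selects at most two relations, each involving at most four carriers. This gives $K$. The exponents lie in the countable set formed from the forms in Lemma~\ref{lem:linear}(b) with coefficients in $\Q+2\pi\ii\Z$. Only $\Delta$, the $\beta_j$, and terms with a real target and no carrier contribute to the mean. They have finitely many exponents, independent of $M$.
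\end{proof}

The independence of $M$ prevents a circular choice. We can place the bottlenecks first and choose the degree needed to build them afterwards.

\begin{proposition}\label{prop:checkpoint}
Every nonempty open subset of $\R^3$ contains finitely many distinct points $q$, with nonzero covectors $\nu_q$, such that for every $M$ there is $\kappa>0$ with
\[
\min_q\min_\psi\ \nu_q\cdot V_P(q,\psi)\le-\kappa\|P\|\qquad\text{for all defects }P.
\]
\end{proposition}

\begin{proof}
The functionals $V\mapsto\nu\cdot V(q)$, with $q$ in the open set, separate analytic vector fields. Choose at least $3K$ of them spanning the dual of $\mathcal V$, and add their negatives. No nonzero element of $\mathcal V$ is nonnegative on all of them. This property persists under small changes of the pairs $(q,\nu)$.

The Fourier coefficients in Proposition~\ref{prop:signal}(b) lie in countably many complex spaces of dimension at most $3K$. For each of these spaces, almost every choice of the pairs separates its elements, because a suitable determinant is a nonzero analytic function of the pairs. Make a small change for which this holds for all the spaces and the points are distinct.

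Suppose that $\nu_q\cdot V_P(q,\psi)\ge0$ for all $q$ and $\psi$. Averaging shows that the mean of $V_P$ is zero. Each function $\nu_q\cdot V_P(q,\cdot)$ is then nonnegative with mean zero, so it vanishes. Hence all Fourier coefficients of $V_P$ vanish, and $P=0$. Compactness of the unit sphere gives $\kappa$.
\end{proof}

We call such a family a \emph{checkpoint} and its points \emph{gates}.

\section{The counter machine}\label{sec:machine}
A two-counter machine has finitely many states and counters $c_1,c_2\in\N$. An instruction either increments a counter, or tests it for zero and decrements it if it is positive. By Minsky's construction \cite[Chapter 14]{Mi}, there is such a machine that, started at $(2^N,0)$, halts exactly when $N\in H$. We let it empty both counters before halting.

That construction works by emptying one counter into the other and back, multiplying or dividing by a fixed prime on the way. It therefore has the following property for $j=1,2$:
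\begin{equation}\label{eq:minsky}
\parbox{0.85\linewidth}{the sum $1+c_1+c_2$ never exceeds a fixed multiple of its value at the last test that found $c_j=0$, or at the start if there was no such test.}
\end{equation}

\subsection{A smooth model}
The counter values are represented by the cell $\mathbf c+(0,1)^3$, where $\mathbf c=(c_1,c_2,L+c_1+c_2)$ and $L$ is a large integer. We construct smooth $\Z^3$-periodic functions $W:\R^3\to\R^3$ and $W_1,W_2:\R^3\to\R$ such that
\[
Z(y)=W(y)+\sum_{j=1}^2e^{-y_j}W_j(y)b_j
\]
runs the machine.

In disjoint small balls of the unit cube, place one checkpoint for each state. For each instruction testing $c_j$, place also a \emph{test box} and a second checkpoint, called a \emph{$j$-wall checkpoint}.

At each gate choose affine coordinates $(\sigma,\eta)\in\R\times\R^2$, centred at $q$, such that $d\sigma=\nu_q$ and $\tau(\partial_\sigma)$ has no zero entry. For a small $\rho\le1/100$, put $W=(\sigma^2,-\eta)$ on the cylinder $|\sigma|,\|\eta\|\le3\rho$. The \emph{inlet} and the \emph{outlet} of the gate are
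\[
\{-\rho<\sigma<-\rho/2,\ \|\eta\|<\sigma^2\}\qquad\text{and}\qquad\{\rho\le\sigma\le2\rho,\ \|\eta\|\le5\rho^2\}.
\]

In a test box take affine coordinates with $\partial_{\eta_1}=b_j$. Put $W=\partial_\sigma$ and $W_j=e^{y_j}\varphi(\sigma)$ there, where $y\in(0,1)^3$ and $\varphi\ge0$ is a small nonzero bump function. A trajectory crossing the box is displaced by $e^{-c_j}(\int\varphi)b_j$. A sufficiently small incoming disc therefore arrives in one of two disjoint outgoing discs, according as $c_j=0$ or $c_j\ge1$.

Join these pieces by thin flow tubes with disjoint projections to $\R^3/\Z^3$. The gates of each checkpoint are visited in succession. The last gate of a state leads, directly or through the test box, to the first gate of the next state in the correct cell. The branch $c_j=0$ passes through the wall checkpoint on its way. A tube stays in the smallest box containing the cells it joins. Several tubes can lead to the same gate, by ending on disjoint discs near the centre of the face $\sigma=-3\rho$. From the halting state, a tube leads to a linear sink in the cell $(0,0,L-L_0)$, where $L_0$ is an integer with $\gamma_3L_0\ge\gamma\cdot\one+10$.

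Finally, put $W_j=1$ on the cylinders of the $j$-wall checkpoints. Cut $W_j$ off close to these cylinders and to the test boxes for $c_j$. Near the wall cylinders, subtract $e^{-y_j}W_jb_j$, evaluated in the unit cube, from $W$. This leaves $Z$ as designed when $c_j=0$, the only case in which they are visited.

The flow of $Z$ carries each outlet into the correct next inlet, or to the sink. Outlets are compact, inlets are open, and $Z$ depends continuously on $(e^{-c_1},e^{-c_2})$. Hence there is $\epsilon_Z>0$ such that every sequence with
\begin{equation}\label{eq:euler}
\|y'-y-hZ(y)\|\le h\epsilon_Z,\qquad 0<h\le\epsilon_Z,
\end{equation}
makes the same transitions, and stays near the sink once there. Along these transitions $y_1,y_2>0$, and $y_3>L$ except in the last tube.

\subsection{Choice of the return map}
Replace $W,W_1,W_2$ by trigonometric polynomials that are sufficiently close in $C^3$ and have the same $2$-jets at the gates. Choose a trigonometric polynomial vector field $W^+$ with $\nu_q\cdot W^+(q)=1$ at all gates. Fix $M$ larger than all these degrees, and large enough to interpolate arbitrary $2$-jets at the gates. This fixes $n$ and a constant $\kappa$ valid for all checkpoints.

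For $Q=\one+hB^{-1}W$, formula \eqref{eq:D} gives $D=hZ+O(h^2)$. By interpolation, a correction of $Q$ of size $O(h^2)$ gives $D$ the exact $2$-jet $h(\sigma^2,-\eta)$ at every gate, in every cell where it is visited. Add $\theta B^{-1}W^+$ to the corrected $Q$, where $\theta>0$. On each visited cylinder we then have
\begin{equation}\label{eq:gate}
D=h(\sigma^2,-\eta)+\mathcal R+\theta\,(W^++O(h))+O(\theta^2),\qquad\|\mathcal R\|\le h\|(\sigma,\eta)\|^3 .
\end{equation}

The remaining constants are chosen in the following order. First $h$ is small. Then the $\omega_l$ are chosen, as explained in Lemma~\ref{lem:gate}. Next $\theta$ is a small rational number and
\[
\Omega=\theta^{-3/4}.
\]
This fixes $f_0$. Finally $L$ is large, and the size $\epsilon$ of the allowed perturbations is small, with $\epsilon L\le\theta^2$ in particular.

\section{Perturbed dynamics}\label{sec:perturbed}
Let $g$ be $C^r$-close to $f_0$. By Lemma~\ref{lem:sternberg} in the appendix, $g$ is linear near each saddle in a $C^m$ chart close to the original one. In this chart it multiplies each input and output by a scalar and preserves the $z$-space. At each saddle we rescale time so that $\dot u_l=u_l$, and we define the sections in the new charts.

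Let $\mathcal U$ be a $C^r$ neighbourhood of $f_0$ on which the linear parts, and the charts and connections in the $C^m$ norm, are within $\epsilon$ of those of $f_0$. Let $\mathcal C(g)$ list the Taylor coefficients of the critical terms and the deviations from \eqref{eq:saddle} of the eigenvalues of the inputs and outputs. Thus $\mathcal C(f_0)=0$.

Below, implied constants do not depend on $\theta$, $L$, $\epsilon$, $g$ or the cell. Those in $O(h)$ and $O(h\|P\|)$ do not depend on $h$ either. The symbol $o(\cdot)$ refers to $\theta\to0$.

\subsection{One turn around the cycle}
For $\tau\in\R^6$, the \emph{reference values} at the exits are those obtained from the linear parts of $g$ with passage times $\tau$, if the outputs start at $1$ and the first five connections are unperturbed. They are exponentials of linear forms in $\tau$, and these forms are within $O(\epsilon)$ of those for $f_0$. At the last exit, write them as
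\[
v_k=v_0e^{\ii k\cdot\phi+\Delta_k},\qquad
\tilde v_k=v_0e^{\ii k\cdot(\phi+2\pi y)+\tilde\Delta_k},\qquad
|v_0|^2/w_j=e^{-y_j+\beta_j/h},
\]
with $\Delta_{e_j},\tilde\Delta_{e_j}$ real. This defines linear functions $\phi,y,\Delta_k,\tilde\Delta_k,\beta_j$ of $\tau$. The function $y$ is within $O(\epsilon)$ of $YA$, and the last three have norm $O(\epsilon)$.

Let $A_g$ be the matrix of the eigenvalues of the inputs. Define $\mathcal M\tau$ by requiring that $A_g\mathcal M\tau$ list the depths of the six leading monomials at the last exit. For $f_0$ this is the projection $\tau\mapsto\tau(YA\tau)$ of rank three. Let $\tau^\perp$ be the spectral projection of $\tau$ for the three eigenvalues of $\mathcal M$ near zero. On its range, $\mathcal M$ has norm $O(\epsilon)$. The pair $(y,\tau^\perp)$ determines $\tau$. Put
\[
\Delta=y(\mathcal M\tau)-y(\tau),
\]
which is again a linear function of norm $O(\epsilon)$.

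The \emph{value} of a critical term is its Taylor coefficient times the ratio of the reference values of its monomial and its leading monomial. Let $S(\tau)$ be the norm of the vector formed by these values and by $\Delta,\Delta_k,\tilde\Delta_k$. Each entry is either an exponential or a linear function of norm $O(\epsilon)$. Therefore
\begin{equation}\label{eq:gradual}
\tau'-\tau=O(1)\quad\Longrightarrow\quad S(\tau')=O(S(\tau)+\epsilon).
\end{equation}

Given a constant $C_1$, call a turn \emph{admissible} if its outputs enter at $1+O(\theta^2)$, its $z$ enters at $e_1+O(\theta^2)$, and its passage times satisfy
\begin{equation}\label{eq:admissible}
\begin{gathered}
y_1,y_2>0,\qquad y_3\ge\max\{L/2,\|y\|/3\},\qquad\tau^\perp=O(h),\\
S\le C_1\theta,\qquad e^{-y_j}|e^{\beta_j/h}-1|\le C_1\theta\quad(j=1,2).
\end{gathered}
\end{equation}
In the next two lemmas $C_1$ is arbitrary, and $\theta$ is small in terms of it.

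\begin{lemma}\label{lem:turn}
An admissible turn is followed by another turn, with the same bounds on its entry values. Its passage times satisfy
\begin{equation}\label{eq:coarse}
\tau'=\mathcal M\tau-A^{-1}\zeta(y)+O(\theta),\qquad y'=y+D(y)+O(\theta).
\end{equation}
If $\mathcal C(g)=0$, the errors are $O(\theta^2)$.

For each checkpoint and each cell in which it is visited there is a defect $P$ with the following property. If $y$ is within $O(\sqrt\theta)$ of one of its gates $q$ and $\tau'-\tau=O(\theta)$, then
\begin{equation}\label{eq:fine}
y'=y+D(y)+V_P(q,\psi)+O(h\|P\|)+o(\theta),\qquad
\psi_l=\mathrm{const}+\Omega\sum_{i\le l}\omega_i\tau_i .
\end{equation}
Throughout the cell, $S=O(\|P\|+\epsilon)$. For a $j$-wall checkpoint, also $\beta_j=O(\|P\|+\epsilon)$.
\end{lemma}

\begin{proof}
The reference depths differ from the nominal depths at $y$ by $O(1+\epsilon\|y\|)$. The inequalities of Lemma~\ref{lem:linear}(a), and those defining $m$ and $\mu$, thus hold with margins proportional to $\|y\|$.

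Expand the deviation of each connection by Taylor's formula. For $l\le5$, a monomial containing two outputs has nominal depth at least $\Gamma(y^l)$, which exceeds the depth of every target. For $l=6$, such a monomial is $O(|v_0|^2)$, and \eqref{eq:admissible} gives $|v_0|^2=O(w_j)$ for $j=1,2,3$. Hence the noncritical terms and the remainder are $O(\epsilon)$ times the leading monomial. The relative contribution of $z$ is exponentially small in $L$. So are the corrections to the new entry values, up to $O(\epsilon)$. All these errors are $O(\theta^2)$.

By induction along the connections, each of the first five multiplies a target by one plus the sum of the values of its critical terms, up to $O(\theta^2)$. Insert the resulting outputs in \eqref{eq:last}. For reference values with $\Delta_k=\tilde\Delta_k=0$ we have exactly $G=0$ and $[F]=|v_0|^2F(y)$. The new inputs therefore have depths $A_g\mathcal M\tau-\zeta(y)+O(\theta)$. These are within $O(1)$ of $A_g\tau$. By \eqref{eq:gradual}, the same estimates apply to the first five connections of the next turn, which proves \eqref{eq:coarse}. If $\mathcal C(g)=0$, then $S$ and the $\beta_j$ vanish and only the errors $O(\theta^2)$ remain.

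For the second statement, let $\tau^0$ have $y=\mathbf c$ and $\tau^\perp=0$. Fix the constants in $\psi$ so that, at $\tau^0$, $\psi_l=0$ for $l\le5$ and $\psi_6=(\arg v_0,\phi)$. Choose the coefficients of $P$ so that each coefficient times its signature at $(0,\psi(\tau^0))$ is the value of the term at $\tau^0$. Take $\Delta,\Delta_k,\tilde\Delta_k$ at $\tau^0$. Take $\beta_j$ at $\tau^0$ for a $j$-wall checkpoint, and zero otherwise. The last two bounds of the lemma follow as in \eqref{eq:gradual}.

Near the gate, $\tau-\tau^0=\tau(q)+O(h)+o(1)$. The value of a critical term at $\tau$ is thus its coefficient in $P$ times its signature at $(q,\psi)$, with relative error $O(h)+o(1)$. The same is true at $\tau'$, since $\Omega\theta\to0$. We now retain first-order terms in the computation above. The linear part $\mathcal M$ contributes $\Delta$ to $y'-y$. Relative errors in the registers and inputs, including those suffered by the inputs during the next turn, contribute $\sum E_ib_i$. Since $Q=\one+O(h)$, errors in the carriers contribute $(2\Re a_0+G')B\one+O(h\|P\|)$. Finally, the change of the wall term is
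\[
h(e^{\beta_j/h}-1)e^{-y_j}W_j(y)\,(1+O(h))\,b_j+O(\theta^2),
\]
and $W_j(q)$ is $1$ at a $j$-wall checkpoint and $0$ at the others. The sum is \eqref{eq:signal}, with the stated errors.
\end{proof}

\subsection{Passing a checkpoint}

\begin{lemma}\label{lem:gate}
A sequence of admissible turns that enters the inlet of a gate either stays in its cylinder forever or reaches its outlet. If $\mathcal C(g)=0$, it reaches the outlet. If it passes all gates of a checkpoint, then $\|P\|\le6\theta/\kappa$.
\end{lemma}

\begin{proof}
Suppose $|\sigma|\le\rho$ and $\|\eta\|\le\sigma^2+O(\theta)$. By \eqref{eq:gate} and \eqref{eq:coarse}, there is a constant $C$ such that
\[
|\sigma'-\sigma-h\sigma^2|\le2h|\sigma|^3+C\theta,\qquad
\|\eta'\|\le(1-h)\|\eta\|+2h|\sigma|^3+C\theta .
\]
These inequalities preserve $\|\eta\|\le\sigma^2+2C\theta/h$ and give $\sigma'>\sigma$ for $|\sigma|\ge\theta^{1/4}$. The sequence can therefore leave $\{|\sigma|<\rho\}$ only through the outlet. If $\mathcal C(g)=0$, then $\nu_q\cdot W^+(q)=1$ gives $\sigma'-\sigma\ge\theta/2$ also for $|\sigma|\le\theta^{1/4}$, so it does leave.

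Suppose that the sequence passes the gate. In the zone $|\sigma|\le\sqrt\theta$, both $\eta$ and the steps of $y$, including the preceding one, are $O(\theta)$. By \eqref{eq:coarse}, $\tau^\perp=-(A^{-1}\zeta(y))^\perp+O(\theta)$ there. Hence $\tau'-\tau=O(\theta)$ and
\[
\tau=\mathrm{const}+\sigma t_q+O(\theta),\qquad t_q=\tau(\partial_\sigma)+O(h).
\]
The vector $t_q$ does not depend on $\theta$, $\omega$, $g$ or the cell, and it has no zero entry. We choose the $24$ entries of the $\omega_l$ computable and algebraically independent over the field generated by the entries of all $t_q$. By Kronecker's theorem, the line
\[
s\mapsto s\Bigl(\sum_{i\le l}\omega_it_{q,i}\Bigr)_{l=1}^6
\]
is then dense in $(\mathbb T^4)^6$.

Every subinterval of the zone whose length is a sufficiently large multiple of $\theta$ contains a point of the sequence with $\sigma'>\sigma$. Since $\Omega\sqrt\theta\to\infty$ and $\Omega\theta\to0$, the angles $\psi$ at such points are $o(1)$-dense in the torus, whatever their initial values. At each of these points, \eqref{eq:gate} and \eqref{eq:fine} give
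\[
0<\sigma'-\sigma\le2\theta+\nu_q\cdot V_P(q,\psi)+\tfrac\kappa2\|P\|,
\]
provided that $h$ was chosen small in terms of $\kappa$ and $M$. Admissibility gives $\|P\|=O(\theta)$, so
\[
\min_\psi\nu_q\cdot V_P(q,\psi)\ge-3\theta-\tfrac\kappa2\|P\| .
\]
If this holds at all gates of the checkpoint, Proposition~\ref{prop:checkpoint} yields $\kappa\|P\|\le3\theta+\kappa\|P\|/2$.
\end{proof}

The bound $6\theta/\kappa$ does not involve $C_1$. This closes the following induction.

\begin{proposition}[The machine is correct or stops]\label{prop:run}
Let $g\in\mathcal U$. Suppose that a first turn has the entry values required for admissibility, that its $y$ lies in the first inlet of the initial state with $(c_1,c_2)=(2^N,0)$, and that $\|\tau^\perp\|,S,|\beta_1|,|\beta_2|\le\theta$. Then the trajectory makes infinitely many turns. The sequence of the $y$ follows the computation of the machine, except that it may remain forever in one cylinder. In particular, it enters the last tube only if $N\in H$. If $\mathcal C(g)=0$ and $N\in H$, it reaches the sink.
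\end{proposition}

\begin{proof}
As long as the turns are admissible, \eqref{eq:coarse} implies \eqref{eq:euler}. Together with Lemma~\ref{lem:gate}, this shows that the sequence follows the computation and that the first line of \eqref{eq:admissible} persists. It remains to bound the quantities in the second line by $C\theta$ with $C$ independent of $C_1$, up to and including the next turn. We then take $C_1=C$.

At any time, $\tau$ is within a bounded distance of its value at the start or at the last completed checkpoint. Lemmas~\ref{lem:turn} and~\ref{lem:gate} and \eqref{eq:gradual} give $S\le C\theta$.

The function $\beta_1$ is linear with norm $O(\epsilon)$. Along the computation it has the form
\[
\beta_1=\beta_{11}c_1+\beta_{12}c_2+O(\epsilon L),\qquad\beta_{11},\beta_{12}=O(\epsilon).
\]
At the last completed $1$-wall checkpoint, $c_1=0$ and $|\beta_1|\le C\theta$, so $|\beta_{12}|c_2\le C\theta$. By \eqref{eq:minsky} this bound persists, with a larger constant, until the next one is completed. Before the first such checkpoint, the hypothesis on the start does not control $\beta_{12}$. We therefore read that hypothesis as a bound on $|\beta_1|$ and $|\beta_2|$ in both cells $(c_1,c_2)=(2^N,0)$ and $(0,2^N)$; it is verified in this stronger form in Section~\ref{sec:value}. Then \eqref{eq:minsky} applies from the start.

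The argument for $\beta_2$ is symmetric. Thus $|\beta_j|\le C\theta+C\epsilon c_j$ at all times. Since $y_j=c_j+O(1)$, we obtain $e^{-y_j}|e^{\beta_j/h}-1|\le C\theta$.
\end{proof}

\section{Getting the extreme value}\label{sec:value}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The observable.} Let $\chi$ be a smooth function with values in $[0,1]$, supported within distance $1/2$ of the entry point of the first saddle and equal to $1$ within distance $1/4$. The trajectories of Proposition~\ref{prop:run} meet its support only within time $1/2$ of the beginning of a turn. At that beginning $u_1=e^{-\tau_1}$, and $\tau_1=T_1(y)+O(h+\epsilon\|y\|)$.

Before the last tube we have $y_3>L$, hence $\tau_1\ge\gamma_3L-1$. Near the sink, the choice of $L_0$ gives $\tau_1\le\gamma_3L-9$. Take $\epsilon$ much smaller than $e^{-\gamma_3L}$, so that the change of chart is negligible. In the original coordinates, the function
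\[
\chi\,u_1e^{\gamma_3L-5}-1
\]
is at most $-1/2$ along trajectories that never enter the last tube. It exceeds $2$ along those that reach the sink. Let $p\in\Q[x]$ approximate it within $1/2$ on $\X_R$.

\emph{The polynomial vector field.} Carry out the construction of $f_0$ with the eigenvalues and the critical coefficients as parameters. This gives a smooth family $f_t\in\mathcal U$, $\|t\|\le1$, with $\mathcal C(f_t)=\epsilon_1t$ for some small rational $\epsilon_1>0$. Approximate $(x,t)\mapsto f_t(x)$ in $C^r$ by a polynomial $\tilde f_t(x)$ with rational coefficients. By Lemma~\ref{lem:sternberg}, the connections of the two families are $C^m$-close jointly in $(x,t)$. Critical terms have degree less than $m$, so for a good enough approximation the map
\[
t\mapsto t-\mathcal C(\tilde f_t)/\epsilon_1
\]
sends the unit ball into itself with Lipschitz constant at most $1/2$. This map is computable, since the charts, the eigenvalues and the transversal Poincar\'e maps of a polynomial flow are computable with their derivatives. Its fixed point $t_*$ is therefore computable. The polynomial field $f=\tilde f_{t_*}$ lies in the interior of $\mathcal U$, has computable coefficients and satisfies $\mathcal C(f)=0$.

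\emph{The initial sets.} Fix a rational point of the first inlet in the unit cube, and let $y_N$ be its translate to the cell with counters $(2^N,0)$. In the first chart of $f$, consider the point with $u_i=e^{-\xi_i(y_N)}$, all outputs equal to $1$ and $z=e_1$. It is computable from $N$. Let $x_N\in\Q^n$ approximate it within
\[
\delta_N=2^{-C_2(2^N+1)},
\]
where $C_2$ is a large integer.

Apply Lemma~\ref{lem:sternberg} to segments of vector fields through $f$. It shows that for $g\in\mathcal U_N$ the charts differ from those of $f$ by at most $C\delta_N$, and that $\|\mathcal C(g)\|\le C\delta_N$. The reciprocals of the initial inputs, and the ratios entering $S$, are at most $e^{C(2^N+L)}$. The linear functions $\Delta,\Delta_k,\tilde\Delta_k,\beta_j$ have norm at most $C\delta_N$. Here $C$ does not depend on $N$. For $C_2$ large, every trajectory of $g$ from $\X_0^N$ therefore satisfies the hypotheses of Proposition~\ref{prop:run}, including $|\beta_1|,|\beta_2|\le\theta$ in both cells $(2^N,0)$ and $(0,2^N)$. That proposition and the choice of $p$ give the three assertions.
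\end{proof}

\section{Conclusion and perspectives}
A known bound on the state and a known margin of robustness in the coefficients do not make infinite-horizon bounds verifiable. Any sound verification procedure for boxes of coefficients must fail on some boxes that are safe with a wide margin. This applies to every effective hierarchy of certificates, including those that depend on the uncertain parameters. It contrasts with robustness against time-varying disturbances, under which verification is possible.

The dimension, the degree and the order $r$ in our construction are very large, and we have not estimated them. It would be useful to know the smallest dimension for which Corollary~\ref{cor:gap} holds. Moreover, only the safe case is robust in Theorem~\ref{thm:main}: in the halting case a perturbation may stop the machine and suppress the extreme event. We do not know whether there is an open set of polynomial systems with bounded trajectories on which every member has an undecidable extreme value problem.

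\appendix
\section{Linearization with parameters}
The following is Sternberg's theorem \cite{St}. We include a proof along standard lines because we need estimates in the parameters and computability. Call a matrix \emph{split} if it multiplies each input and output by a scalar and preserves the $z$-space.

\begin{lemma}\label{lem:sternberg}
Let $\Lambda_0$ be one of the matrices in \eqref{eq:saddle}. There is an integer $r$ such that, for each dimension of the parameter $t$, there are $\epsilon_0,C>0$ with the following property. Let $\Lambda(t)$, $\|t\|\le1$, be split and within $\epsilon_0$ of $\Lambda_0$ in $C^r$. Let $g(x,t)$ be within $\epsilon\le\epsilon_0$ of $\Lambda(t)x$ in $C^r$ for $\|x\|\le6n$. Then on $\|x\|\le3n$ a change of coordinates $\Phi(\cdot,t)$ conjugates $g(\cdot,t)$ to a split matrix $\tilde\Lambda(t)$, and
\[
\|\Phi-\mathrm{id}\|_{C^m}+\|\tilde\Lambda-\Lambda\|_{C^m}\le C\epsilon
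\]
jointly in $(x,t)$. The map $\Phi(\cdot,t)$ depends only on $g(\cdot,t)$. For polynomial $g$, it is computable from the coefficients, together with its derivatives up to order $m$.
\end{lemma}

\begin{proof}
Let $J$ be a large integer, depending only on $\Lambda_0$ and $m$. Translate the equilibrium to the origin. Bring the linear part to a split form $\tilde\Lambda$ by applying its spectral projections to the standard basis. Since there are no resonances, a polynomial change of coordinates removes the terms of degrees $2,\dots,J$. These steps depend smoothly and computably on a finite jet of $g$, and they are the identity for a split linear field. If $r$ is large, after a fixed computable cutoff the field becomes $\tilde\Lambda x+F_0(x,t)$. Here $F_0$ has compact support, vanishes to order $J$ at $x=0$, and is $O(\epsilon)$ in $C^{J+m+1}$.

The map $\mathrm{id}+\Psi$ is a conjugacy if
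\[
\mathcal L\Psi:=D_x\Psi\,\tilde\Lambda x-\tilde\Lambda\Psi=F_0(x+\Psi,t).
\]
We work with the norm
\[
\|F\|_*=\max_{|\alpha|+|\beta|\le m}\ \sup_{x\ne0,\,t}\ \|x\|^{|\alpha|-J}\,\|\partial_x^\alpha\partial_t^\beta F\| .
\]
Let $x_s$ and $x_u$ be the stable and unstable components of $x$. Take a computable function $\vartheta$, smooth away from the origin and homogeneous of degree zero, with $\vartheta=1$ where $2\|x_u\|\le\|x_s\|$ and $\vartheta=0$ where $\|x_u\|\ge2\|x_s\|$. Put
\[
\mathcal GF(x)=-\int_0^\infty e^{-s\tilde\Lambda}(\vartheta F)(e^{s\tilde\Lambda}x)\,ds
+\int_0^\infty e^{s\tilde\Lambda}((1-\vartheta)F)(e^{-s\tilde\Lambda}x)\,ds .
\]
Wherever an integrand is nonzero, the argument of $F$ has norm at most $3e^{-cs}\|x\|$ for a fixed $c>0$. Each derivative of the integrand occurring in the norm is therefore bounded by
\[
C\,e^{C's-c(J-m)s}\,\|x\|^{J-|\alpha|}\,\|F\|_*,
\]
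where $C'$ depends only on $\Lambda_0$ and $m$. For large $J$ the operator $\mathcal G$ is bounded, and differentiation along the linear flow gives $\mathcal L\mathcal GF=F$.

On a small ball of the norm $\|\cdot\|_*$, the map $\Psi\mapsto\mathcal G\bigl(F_0(\mathrm{id}+\Psi,t)\bigr)$ has size and Lipschitz constant $O(\epsilon)$. Its fixed point gives the conjugacy and the estimate. The iteration starting at zero acts separately for each $t$. It converges at a known geometric rate, and the integrals have known exponential tails. This proves computability.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} E.~Asarin and A.~Bouajjani, ``Perturbed Turing machines and hybrid systems,'' in \emph{Proc. IEEE Symposium on Logic in Computer Science}, 2001.
\bibitem{BLR} M.~Blum, M.~Luby and R.~Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' \emph{J. Comput. System Sci.}, vol.~47, 1993.
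\bibitem{CMP} R.~Cardona, E.~Miranda and D.~Peralta-Salas, ``Turing universality of the incompressible Euler equations and a conjecture of Moore,'' arXiv:2104.04356.
\bibitem{FG} G.~Fantuzzi and D.~Goluskin, ``Bounding extreme events in nonlinear dynamics using convex optimization,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~19, 2020.
\bibitem{Fr} M.~Fr\"anzle, ``Analysis of hybrid systems: an ounce of realism can save an infinity of states,'' in \emph{Computer Science Logic}, 1999.
\bibitem{GCB} D.~S.~Gra\c{c}a, M.~L.~Campagnolo and J.~Buescu, ``Computability with polynomial differential equations,'' \emph{Adv. Appl. Math.}, vol.~40, 2008.
\bibitem{GZ} D.~S.~Gra\c{c}a and N.~Zhong, ``Robust non-computability of dynamical systems and computability of robust dynamical systems,'' arXiv:2305.14448.
\bibitem{Korda} M.~Korda, ``Lyapunov stability of polynomial vector fields is undecidable,'' arXiv:2609.22058.
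\bibitem{MHS} J.~Miller, D.~Henrion and M.~Sznaier, ``Peak estimation recovery and safety analysis,'' \emph{IEEE Control Syst. Lett.}, vol.~5, 2021.
\bibitem{Mi} M.~Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{PQ} A.~Platzer and L.~Qian, ``Differential equation inductive robustness axiomatization,'' arXiv:2606.18685.
\bibitem{R14} S.~Ratschan, ``Safety verification of non-linear hybrid systems is quasi-decidable,'' \emph{Form. Methods Syst. Des.}, vol.~44, 2014.
\bibitem{R18} S.~Ratschan, ``Converse theorems for safety and barrier certificates,'' arXiv:1701.03948.
\bibitem{SK} K.~Sehnalov\'a and M.~Korda, ``Bounding extreme events in dynamical systems over an infinite time horizon,'' arXiv:2609.30821.
\bibitem{SLL} I.~O.~Shevchenko, J.~Liu and X.~Liu, ``Global asymptotic stability of homogeneous polynomial vector fields is undecidable,'' arXiv:2610.12434.
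\bibitem{Sh} L.~P.~Shilnikov, ``A case of the existence of a denumerable set of periodic motions,'' \emph{Soviet Math. Dokl.}, vol.~6, 1965.
\bibitem{St} S.~Sternberg, ``On the structure of local homeomorphisms of Euclidean $n$-space, II,'' \emph{Amer. J. Math.}, vol.~80, 1958.
\end{thebibliography}

\end{document}
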